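# Planning with delayed feedback is hard even when few beliefs are reachable

Claude

*Autonomous unpublished manuscript*

**Abstract** Walsh, Nouri, Li and Littman asked whether planning under a constant observation delay $k$ can avoid a cost exponential in $k$ when only a few belief states are reachable. We show that it cannot. We construct a single two-action environment, with finitely many reachable beliefs in total, in which exact planning is EXPTIME-complete and unconditionally requires deterministic time $2^{\Omega(k)}$. The environment can be arbitrarily close to deterministic. When the environment is part of the input, approximation is also hard. With two actions, polynomially many beliefs and a polynomial horizon, it is PSPACE-complete to distinguish nearly maximal value from nearly zero value. With at most eight beliefs per start state and an unrestricted action set, it is NP-hard to estimate the normalized value within $1/40$. In contrast, a constant bound on the number of possible trajectories during the delay allows exact planning in polynomial time.

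**Keywords** Delayed feedback · Markov decision processes · Belief states · Computational complexity

## 1 Introduction

A controller at the far end of a slow link has to act without seeing the present state. It can, however, combine its latest observation with the commands sent since then to compute a distribution over that state, called its *belief*. Many command sequences may give the same belief. When they do, one would hope to pay only for the number of beliefs.

The standard exact method keeps the last observation and all $k$ pending actions [8], at a cost exponential in $k$. Walsh et al. [15] proved that the planning problem is NP-hard. They also showed that their algorithm, Model Based Simulation (MBS), solves it in polynomial time in deterministic environments, where every belief is a point mass. They closed by asking whether the exponential cost can be avoided whenever few beliefs are reachable from each start state within $k$ steps.

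Their own lower bounds suggest a positive answer. Their bound on the size of an equivalent undelayed model comes from exhibiting exponentially many beliefs. Their NP-hardness proof starts from planning without observations, which is easy when beliefs are few.

Later work on delayed MDPs continues to cite NP-hardness as the lower bound [3, 11], and beliefs have become a common basis for algorithms [10, 16]. The closest work is by Lee et al. [10], who merge information states that have equal or similar beliefs. They prove that this is exact for deterministic dynamics and bound the loss otherwise. For two-player games, EXPTIME-completeness is known for deciding whether a player wins under some lookahead, or under every delay [5, 9]. Those results place no restriction on beliefs.

This paper answers the question negatively, with no complexity assumption. Exact planning needs exponential time even when the numbers of states, actions and reachable beliefs are all constants (Theorem 1). The construction makes the agent carry the tape of a computation through the delay. The environment forgets the tape almost at once, yet an optimal agent must hand every symbol back unchanged.

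Section 2 defines the cases we study, and Sect. 3 introduces the construction. Section 4 states the main theorem, two hardness results for approximation in environments of growing size, and a positive result that extends MBS by counting trajectories. The hardness proofs are in the appendices.

## 2 Definitions

Following [15], a *constant-delay MDP* (CDMDP) is a tuple $\langle S,A,P,R,\gamma,k\rangle$. The sets $S$ and $A$ are finite, $P(s,a,s')$ is a transition probability, $R:S\to[0,1]$ is the reward, $\gamma\in(0,1)$ is the discount factor, and $k\ge1$ is the delay. All numbers are rational.

An *information state* $I=(s_0,a_0,\dots,a_{k-1})$ lists the last observed state and the pending actions. The input length is therefore at least $k$. States evolve by $s_{t+1}\sim P(s_t,a_t,\cdot)$. For $j\ge0$, a policy chooses $a_{k+j}$ as a function of $s_0,\dots,s_j$. Deterministic policies suffice for optimality, and we consider only these. The value of a policy is

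$$V^\pi(I)=\mathbb E\sum_{j\ge0}\gamma^jR(s_{k+j}).$$

Write $V^*=\max_\pi V^\pi$ and $V_{\max}=1/(1-\gamma)$. As in [15], the first $k$ rewards are not counted. We start discounting at the first decision; starting at time $0$ would multiply all values, and $V_{\max}$, by $\gamma^k$. The *planning problem* asks whether $V^*(I)\ge\theta$ for a given threshold $\theta$.

Let $B(s)$ be the set of state distributions obtained by applying a fixed action sequence to $s$, and let $B=\bigcup_sB(s)$. We allow sequences of every length, including zero, so $|B|\ge|S|$. A bound on $B(s)$ in particular bounds the beliefs reachable within $k$ steps. We consider four cases.

- **I. Fixed environment with finitely many beliefs.** The MDP $\langle S,A,P,R,\gamma\rangle$ is fixed and $B$ is finite. The input is $(k,I,\theta)$.
- **II. Few beliefs and a short horizon.** The MDP is part of the input, $|B|\le2|S|$, and $1/(1-\gamma)\le|S|$. Any polynomial bounds can be brought to this form by adding isolated absorbing states, since each adds one belief.
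- **III. Eight beliefs per start state.** The MDP is part of the input and $|B(s)|\le8$ for all $s$.
- **IV. Few trajectories.** For every information state, at most $N$ sequences $(s_0,\dots,s_k)$ have positive probability.

An MDP is *$\delta$-mildly stochastic* [15] if every state-action pair has a successor of probability at least $1-\delta$.

## 3 Strategies for exploiting a small belief space

### 3.1 Solution 1: The augmented approach

The information states form an ordinary MDP on $S\times A^k$, with reward $\mathbb E[R(s_k)\mid I]$ and optimal value $V^*$ [8, 15]. Linear programming solves an MDP in time polynomial in its size [13]. Planning is therefore in EXPTIME. In Case I it takes time $2^{O(k)}$ when $\theta$ has $O(k)$ bits.

### 3.2 Solution 2: Planning over beliefs

An agent that never receives observations faces a deterministic MDP on $B$. With delayed observations, the belief is known to give only a partial view of the information state [11]. For example, suppose two fair bits are drawn at different times and the pending actions may swap them. The belief is uniform either way, but the swaps determine which position the agent will learn about first.

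Such examples leave open whether some richer summary is small and easy to compute. The next construction lets us rule this out.

### 3.3 An obstacle: echo environments

The construction draws on three existing ideas. Markov chains that lose all memory in two steps were studied by Aaronson et al. [1]. Letting an untrusted party hold the tape of a small machine is familiar from space-bounded interactive proofs [4]. Using low-degree polynomials to make one false claim lead to another is the principle of the sum-check protocol [12].

Let $\Sigma$, $X$ and $D$ be finite sets. A *record* is a triple $y=(\sigma,x,d)\in Y=\Sigma\times X\times D$. We call $\sigma$ its *symbol* and $(x,d)$ its *noise*.

**Definition 1** A *forgetful kernel* assigns to each record $y$ a distribution $K_y=\mu_y\otimes\beta$ on $X\times D$. Here $\beta$ is a fixed distribution with full support, and

$$\sum_{d\in D}\beta(d)\,\mu_{(\sigma,x,d)}=\bar\mu \tag{1}$$

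for a distribution $\bar\mu$ that does not depend on $(\sigma,x)$. The kernel comes with a surjection $\mathrm{bit}:D\to\{0,1\}$. Its *overlap* is

$$\omega=\max_{y\ne y'}K_y(\operatorname{supp}K_{y'}).$$

**Lemma 1** *For every finite $\Sigma$, the following forgetful kernels exist.*

*(a) For each power of two $q\ge\max(|\Sigma|,4)$, a kernel with $|Y|=|\Sigma|q^3$ and $\omega\le3/q$, in which $\mathrm{bit}(d)$ is uniform under $\beta$.*

*(b) For each $\delta>0$, a kernel with $D=\{0,1\}$ and $\omega<1$, in which every $K_y$ has an outcome of probability at least $1-\delta$.*

*Proof* (a) Embed $\Sigma$ in the field $\mathbb F_q$. Take $X=\mathbb F_q^2$ and $D=\mathbb F_q$, with $\beta$ uniform and $\mathrm{bit}$ any balanced function. To $y=(\sigma,(x_1,x_2),d)$ associate the polynomial

$$f_y(z)=\sigma z^3+x_1z^2+x_2z+d,$$

and let $\mu_y$ be uniform on its graph. As $d$ varies, these graphs partition $\mathbb F_q^2$, which gives (1). Distinct records give distinct polynomials, whose graphs share at most three points. Hence $\omega\le3/q$.

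(b) Choose an integer $q\ge\max(7,6/\delta)$ with $\binom{q-1}{2}\ge|\Sigma|(q+1)$, and put $p=3/q$. Let $X=\{0,\dots,q\}$, $\beta(1)=p$ and $\mathrm{bit}(d)=d$. Assign to the pairs $(\sigma,x)$ distinct three-element sets $U(\sigma,x)\subseteq\{1,\dots,q\}$, all containing $1$.

The distribution $\mu_{(\sigma,x,d)}$ puts mass $1-p$ on $0$. If $d=1$, it spreads the remaining mass uniformly over $U(\sigma,x)$. If $d=0$, it spreads that mass uniformly over $\{1,\dots,q\}\setminus U(\sigma,x)$. After averaging over $d$, every nonzero point has mass $p/q$, so (1) holds.

The triples are distinct, they intersect pairwise, and they are smaller than their complements. Thus no set among the triples and their complements contains another, and $\omega<1$. Finally, $K_y(0,0)=(1-p)^2\ge1-\delta$. □

A *queue game* has a finite state set $Q$, an initial state $g_0$, an alphabet $\Sigma$, and a partial rule

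$$\Delta:Q\times\Sigma\times\{0,1\}^2\to Q\times\Sigma.$$

A position is a state $g$ together with a word. In one move, nature announces a bit $b$, the player chooses a bit $c$, and the first symbol $\sigma$ is removed from the word. If $\Delta(g,\sigma,b,c)=(g',\sigma')$, the state becomes $g'$ and $\sigma'$ is appended. If the rule is undefined, the player loses. We require that $\Delta$ ignore $b$ in state $g_0$. An initial word is *safe* if the player has a strategy that never loses.

Fix a queue game and a forgetful kernel. The state of an *echo environment* contains a record $y_t$ and a *control*

$$\kappa_t\in\{\mathsf{loading},\mathsf{dead}\}\cup\bigl(Q\times(Y\cup\{\bot\})\bigr).$$

The actions are $\mathsf{load}(\sigma)$, $\mathsf{start}(\sigma)$ and $\mathsf{play}(\rho,c,\chi)$. Here $\rho\in Y$ is a *report*, $c$ is the player's bit, and $\chi\in\{0,1\}$ is a flag used only in Appendix A. Each action updates the control and emits a symbol.

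1. In control $\mathsf{loading}$, the action $\mathsf{load}(\sigma)$ emits $\sigma$ and keeps the control. The action $\mathsf{start}(\sigma)$ emits $\sigma$ and sets the control to $(g_0,\bot)$.
2. In control $(g,\rho')$, the action $\mathsf{play}(\rho,c,\chi)$ with $\rho=(\sigma,x,d)$ is *legal* if two conditions hold. First, $\rho'=\bot$ or $(x,d)\in\operatorname{supp}K_{\rho'}$. Second, $\Delta(g,\sigma,\mathrm{bit}(d),c)=(g',\sigma')$ is defined. A legal action emits $\sigma'$ and sets the control to $(g',\rho)$.
3. In all other cases, a fixed default symbol is emitted and the control becomes $\mathsf{dead}$.

The record $y_{t+1}$ consists of the emitted symbol and noise drawn from $K_{y_t}$. We will add further state components later. They will be deterministic functions of the old state, the action and the new record.

To encode a word $u_0\cdots u_k$, start in control $\mathsf{loading}$ with any record whose symbol is $u_0$. The pending actions are

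$$\mathsf{load}(u_1),\dots,\mathsf{load}(u_{k-1}),\mathsf{start}(u_k).$$

We call $a_{k+j}$ *decision $j$*. It is *honest* if it is a $\mathsf{play}$ action whose report is $y_j$, the record just observed.

The next lemma will keep the number of beliefs small.

**Lemma 2** *Under a fixed start state and a fixed action sequence, all controls and symbols are nonrandom. Over all start states, action sequences and times $t_1\le t_2\le t_3$, the triple $(y_{t_1},y_{t_2},y_{t_3})$ has at most $|Y|(3|\Sigma|)^3$ different distributions.*

*Proof* Rules 1–3 never consult the actual record, which proves the first claim. The records therefore form a time-inhomogeneous Markov chain.

Consider its transition from time $i$ to time $j\ge i$. If $j=i$, it is the identity. If $j=i+1$, it writes a fixed symbol and draws noise from $K_{y_i}$. If $j\ge i+2$, the last coordinate of $y_{j-1}$ has law $\beta$, independently of its other coordinates and of $y_i$. By (1), the transition then writes a fixed symbol and draws noise from $\bar\mu\otimes\beta$.

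There are at most $3|\Sigma|$ such transitions. The law of the triple is determined by $y_0$ and three of them. □

The environment cannot compare a report with the record it describes. Even so, an agent that has lied finds it difficult to return to the truth.

**Lemma 3** *Fix a policy and a history $s_0,\dots,s_j$ at which decision $j$ is not honest. Conditional on this history, decision $j+1$ is both legal and honest with probability at most $\omega$.*

*Proof* If decision $j$ is not legal, no later decision is. Otherwise the control stores its report $\rho\ne y_j$. Decision $j+1$ can be legal and honest only if the noise of $y_{j+1}$ lies in $\operatorname{supp}K_\rho$. That noise has conditional law $K_{y_j}$. □

**Lemma 4** *(a) If $u$ is safe, some policy makes only legal and honest decisions, with any prescribed sequence of flags.*

*(b) Suppose a policy's first $T$ decisions are all legal and honest with probability $\eta$. Then a randomized player can survive $T$ moves from $u$ with probability at least $\eta$, when nature's bits are independent copies of $\mathrm{bit}(d)$ with $d\sim\beta$.*

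*Proof* Write $y_j=(\sigma_j,x_j,d_j)$. Initially $\sigma_0\cdots\sigma_k=u$. A legal and honest decision $j$ reads $\sigma_j$ and emits $\sigma_{j+k+1}$. It therefore performs one move of the game on the word $\sigma_j\cdots\sigma_{j+k}$, with nature's bit equal to $\mathrm{bit}(d_j)$. Consecutive honest reports satisfy the support condition with probability one. This proves (a).

For (b), the player simulates the environment. On receiving nature's bit $b_j$ with $j\ge1$, it draws $x_j$ from $\mu_{y_{j-1}}$, and draws $d_j$ from $\beta$ conditioned on $\mathrm{bit}(d_j)=b_j$. This determines $s_j$. The player then copies the bit $c$ of the policy's decision $j$, choosing arbitrarily if there is none. The bit $b_0$ is irrelevant by our condition on $g_0$. The simulated states have the correct law, and the player survives as long as the decisions are legal and honest. □

## 4 Theoretical analysis of delayed problems with few beliefs

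### 4.1 Planning results I: a fixed environment

Lemma 3 shows that an occasional test of honesty constrains every earlier report. The environment therefore needs to retain only one old record at a time. This gives our main result, proved in Appendix A.

**Theorem 1** *For every rational $\gamma\in(0,1)$ and every $\delta>0$, there is a two-action, $\delta$-mildly stochastic MDP with discount $\gamma$ and finite $B$ whose delayed planning problem (Case I) is EXPTIME-complete. Moreover, for some $\alpha>0$, no deterministic Turing machine solves this problem in time $O(2^{\alpha k})$, even when thresholds have $O(k)$ bits.*

The augmented approach is thus optimal in this environment, up to the constant in the exponent. The condition $\delta>0$ is necessary, because MBS takes polynomial time when $\delta=0$ [15, Corollary 1]. Since all parameters of the MDP are constants, the theorem settles the question of [15].

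**Corollary 1** *There is no function $F$ such that exact CDMDP planning, on inputs of length $n$ with finite $B$, can be done in deterministic time $n^{F(|S|,|A|,|B|,\gamma)}$.*

### 4.2 Planning results II: approximate values

The value differences behind Theorem 1 can be extremely small. If the environment may grow, Lemma 1(a) makes a lie very likely to persist until it is tested. This yields nearly the largest possible gap. The proof is in Appendix B.

**Theorem 2** *Fix a rational $\varepsilon\in(0,1/2)$. In Case II, the promise problem of distinguishing $V^*(I)\ge(1-\varepsilon)V_{\max}$ from $V^*(I)\le\varepsilon V_{\max}$ is PSPACE-complete, even with two actions.*

A constant gap remains when each state reaches only a handful of beliefs. The proof, in Appendix C, develops the swapping example of Sect. 3.2.

**Theorem 3** *In Case III, with the number of actions unrestricted, it is NP-hard to estimate $V^*(I)$ within $V_{\max}/40$. This holds even when $1/(1-\gamma)=k/2$.*

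### 4.3 Planning results III: a tractable case

A deterministic environment has few beliefs, and it also has only one trajectory per information state. The second property is the one that extends to an efficient algorithm.

**Theorem 4** *In Case IV, exact planning takes time polynomial in the input length and in $(2k|S||A|)^N$. In particular, it takes polynomial time for each fixed $N$.*

*Proof* Let $\mathcal T(I)$ be the depth-$k$ tree of state sequences that have positive probability under $I$. Label its edges with their transition probabilities, and keep state labels only on the leaves. Identify isomorphic trees.

The tree determines $\mathbb E[R(s_k)\mid I]$. Together with the next action $a$, it also determines the law of the next tree. To obtain that tree, extend each leaf $s$ according to $P(s,a,\cdot)$ and erase the old leaf labels. Then pass to a child of the root, chosen with the probability on its edge.

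It follows that Bellman backups in the augmented MDP preserve the functions that depend only on $\mathcal T(I)$. Hence $V^*$ is the optimal value of an MDP on trees. This is the usual argument for exact state aggregation [6].

A tree with at most $N$ leaves has fewer than $N$ branching nodes, and fewer than $2N$ edges of probability less than one. It is determined by:

- its shape after nonbranching paths are contracted;
- the depths of its branching nodes;
- the entries of $P$ on the edges leaving those nodes;
- its leaf labels.

There are thus at most $2^{O(N)}k^N(|S|^2|A|)^{2N}|S|^N$ trees. We enumerate those reachable from $\mathcal T(I)$ and solve the resulting MDP. □

For $N=1$, a tree is just a predicted current state, and the algorithm is MBS.

## 5 Conclusions and future work

A small reachable belief space does not make delayed planning tractable. Pending actions determine both the belief and the way later observations will refine it, and the latter can store the tape of an alternating computation. Bounding the number of trajectories controls both effects.

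Several questions remain. We do not know the smallest number that can replace eight in Theorem 3, or whether constant-accuracy planning stays hard when the number of actions and $\max_s|B(s)|$ are both bounded. It would also be useful to characterize the fixed environments with finite $B$ in which planning is polynomial in $k$.

## A Appendix: Proof of Theorem 1

We begin with two routine simulations, both of which are used again in Appendix B. The first relies on the following published results.

- The languages accepted by alternating Turing machines in linear space are exactly those in $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ [2].
- For every constant $\eta>0$, each language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $\eta$ [14].

**Lemma 5** *(a) For each $L\in\mathrm E$, there are a queue game and a polynomial-time map $\xi\mapsto u$, with $|u|=|\xi|+2$, such that $\xi\in L$ exactly when $u$ is safe.*

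*(b) For each $L\in\mathrm{PSPACE}$ and $\eta>0$, there are a queue game and a polynomial-time map $\xi\mapsto(u,1^T)$, with $|u|,T\ge2$, such that the following holds. If $\xi\in L$, then $u$ is safe. Otherwise, against independent fair bits, every player survives $T$ moves with probability at most $\eta$.*

*Proof* Consider a one-tape machine confined to $n\ge2$ cells. Each step is deterministic or branches on a bit supplied by nature or by the player. We may assume that the first step is deterministic.

Store the tape cyclically in the queue, beginning at the head. A step to the right is a single move. For a step to the left, remove the scanned symbol, append a marker $\#$, and hold the rewritten symbol in the finite state. Then repeatedly append the held symbol and hold the symbol just removed. When $\#$ reaches the front, the held symbol is the left neighbor. On the move that removes $\#$, treat the held symbol as the scanned one. Each machine step takes at most $n$ moves.

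For (a), take a linear-space alternating machine for the complement of $L$. By enlarging its alphabet, confine it to the input cells and two end markers. Nature makes the existential choices and the player makes the universal ones. Acceptance loses the game, and rejection leads to a state that never loses. The machine fails to accept exactly when the universal side can avoid acceptance forever.

For (b), simulate the verifier on a tape of polynomial length. Nature supplies its coins and the player supplies the prover's messages. Rejection loses the game, and acceptance leads to a state that never loses. Let $T$ bound the length of the simulation. The bits of nature that the verifier does not use act only as random coins for the prover, so soundness is preserved. □

**Lemma 6** *Suppose a CDMDP has at most $2^m$ actions, delay $k$ and discount $\gamma^m$. There is a two-action CDMDP with delay $mk$ and discount $\gamma$ that has the same normalized value $V^*/V_{\max}$ at the corresponding information state. The numbers of states and beliefs grow by at most a factor $2^m$, and $\delta$-mild stochasticity is preserved.*

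*Proof* Duplicate actions so that $A=\{0,1\}^m$. A new state is a pair $(s,v)$, where $v$ is a buffer of fewer than $m$ bits, and its reward is $R(s)$. Each action appends a bit to the buffer. The $m$-th bit executes the encoded action and empties the buffer. Start with an empty buffer and the encodings of the pending actions.

For $0\le i<m$, the bit at time $m(k+j)+i$ is chosen knowing exactly the original states $s_0,\dots,s_j$ and the agent's own earlier bits. Policies therefore correspond. Values are multiplied by $1+\gamma+\dots+\gamma^{m-1}$, and so is $V_{\max}$. Every new belief is an old belief paired with a known buffer. Every new transition is deterministic or copies an old one. □

**The environment.** Choose $L\in\mathrm E$ that is EXPTIME-hard and cannot be decided in time $O(2^n)$. For instance, take the marked union of a padded EXPTIME-complete language and a language given by the time hierarchy theorem. Form the echo environment from Lemmas 5(a) and 1(b). For an input $\xi$, the delay is $k=|\xi|+1$.

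Choose $m$ so that this environment has at most $2^m$ actions, and give it discount $\lambda=\gamma^m$. Put

$$p=\min(\beta(0),\beta(1)),\qquad C=\frac1{p(1-\lambda)}.$$

Add to the state a *latch* $\ell_t\in Y$ and an *outcome* $o_t\in\{0,1,-C\}$. A *check* is a legal $\mathsf{play}$ action with flag $\chi=1$.

- A check at time $t$ sets $o_{t+1}=1$ if its report equals $\ell_t$, and $o_{t+1}=-C$ otherwise. Every other action sets $o_{t+1}=0$.
- A check, or a $\mathsf{start}$ action in control $\mathsf{loading}$, sets $\ell_{t+1}=y_{t+1}$. Every other action leaves the latch unchanged.

The initial latch and outcome are arbitrary. For now the reward is $o_t$; we rescale it at the end. The next state is determined by the old state, the action and the new noise, so the MDP is $\delta$-mildly stochastic.

**The set $B$ is finite.** Fix a start state and an action sequence of length $t\ge1$. By Lemma 2, the times at which the latch receives a new record are nonrandom. Let $\tau'\le\tau\le t$ be the last two such times, using $0$ for any that do not exist.

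The state $s_t$ is a function of $(y_{\tau'},y_\tau,y_t)$. Indeed, its control is nonrandom, its latch is $y_\tau$ or the initial latch, and its outcome is zero or compares a fixed report with $y_{\tau'}$ or the initial latch. There are finitely many functions $Y^3\to S$. By Lemma 2, the triple has finitely many possible laws. Hence $B$ is finite.

**The threshold.** Put $n=k+1$ and

$$\theta=\sum_{i\ge1}\lambda^{in}=\frac{\lambda^n}{1-\lambda^n}.$$

We claim that $V^*(I)\ge\theta$ exactly when $u$ is safe.

Let $t_0=k-1$ be the time of the $\mathsf{start}$ action, and let $t_1<t_2<\cdots$ be the times of the checks. Check $i$ compares its report with $y_{t_{i-1}+1}$, and its outcome has discount weight $\lambda^{t_i+1-k}$. Call the schedule *regular* if $t_i=k-1+in$ for all $i\ge1$. In a regular schedule, check $i$ is decision $in-1$ and is compared with $y_{in-1}$. It therefore succeeds exactly when it is honest, and its weight is $\lambda^{in}$.

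If $u$ is safe, the policy of Lemma 4(a) with a regular schedule earns $\theta$.

Conversely, suppose that a policy earns at least $\theta$. We show that $u$ is safe in three steps.

*Step 1: checking early does not pay.* Call check $i$ *early* if $t_i\le t_{i-1}+k$. Split the return as $G_1+G_2$. The part $G_1$ comes from the checks before the first early one, or from all checks if none is early.

Fix times $v<t\le v+k$. Consider the event that the first early check occurs at time $t$, and that the preceding check or start occurs at time $v$. This event and the report at time $t$ are determined by $s_0,\dots,s_{t-k}$, and hence by $s_0,\dots,s_v$. The last coordinate of $y_{v+1}$ is independent of these states and has law $\beta$. Conditional on the event, the check therefore fails with probability at least $p$. The conditional expectation of $G_2$ is at most

$$\lambda^{t+1-k}\Bigl(1-pC+\frac{\lambda}{1-\lambda}\Bigr)=0.$$

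Summing over $v$ and $t$ gives $\mathbb E\,G_2\le0$, so $\mathbb E\,G_1\ge\theta$.

*Step 2: the schedule is regular.* Every check counted in $G_1$ has $t_i\ge k-1+in$, so it contributes at most $\lambda^{in}$. Thus $G_1\le\theta$ on every trajectory. Equality holds only if the schedule is regular and all checks succeed. By Step 1, this happens almost surely. Since no check can follow an illegal decision, all decisions are almost surely legal.

*Step 3: all decisions are honest.* By Step 2, decision $in-1$ is almost surely honest for every $i\ge1$. If decision $j+1$ is almost surely legal and honest, then Lemma 3 and $\omega<1$ imply that decision $j$ is almost surely honest. Backward induction now covers every decision.

By Lemma 4(b), for every $T$ the player can survive $T$ moves with probability one. Suppose $u$ were not safe. Because the game has finitely many positions, nature could then force a loss within some number $T$ of moves. Random bits follow that strategy with probability at least $p^T>0$, a contradiction. This proves the claim.

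**Conclusion.** Replace each reward $o$ by $(o+C)/(1+C)\in[0,1]$ and apply Lemma 6. Both operations change values by known increasing affine maps, and the resulting threshold has $O(k)$ bits. We obtain a polynomial-time reduction from $L$ to planning in one fixed two-action MDP with discount $\gamma$ and delay $m(|\xi|+1)$.

The problem is therefore EXPTIME-hard, and Sect. 3.1 gives membership. With $\alpha=1/m$, a planner running in time $O(2^{\alpha k})$ at delay $k$ would decide $L$ in time $O(2^{|\xi|})$. This contradicts the choice of $L$. □

## B Appendix: Proof of Theorem 2

For membership, truncate the return after

$$H=\Bigl\lceil\frac{1}{1-\gamma}\ln\frac{2}{1-2\varepsilon}\Bigr\rceil$$

steps. This lowers the optimal value by at most $(1-2\varepsilon)V_{\max}/2$, so the two cases remain separated. In Case II, $H$ is polynomial. A depth-first evaluation of the $H$-step Bellman recursion on information states uses polynomial space, including the space for its rational numbers.

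For hardness, let $L\in\mathrm{PSPACE}$. Apply Lemma 5(b) with $\eta=\varepsilon/2$ to obtain $u$ and $T$, and put $k=|u|-1$. Use the kernel of Lemma 1(a), with $q$ the least power of two that is at least $\max(|\Sigma|,4,6T/\varepsilon)$.

Add to the echo environment a latch and a clock with values $0,\dots,k+T-1$. The clock starts at $0$ and advances at every step. When it reaches $T-1$, the new record is copied into the latch. The action taken at clock value $k+T-1$ ends the process. If it is legal and its report equals the latch, it leads to an absorbing state $\mathsf{win}$. Otherwise it leads to an absorbing state $\mathsf{lose}$. The reward is $1$ in $\mathsf{win}$ and $0$ elsewhere. This MDP can be built in polynomial time.

Before the process ends, a belief is determined by the start state, the clock, the control and the joint law of at most two records. By Lemma 2, there are polynomially many such beliefs. Every later belief is determined by one of these and a single action. Hence $|B|$ is polynomial.

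Let $m=\lceil\log_2|A|\rceil$ and $\gamma=1-\varepsilon/(mT)$, and give the MDP discount $\gamma^m$. A winning trajectory enters $\mathsf{win}$ at time $k+T$. The normalized value of a policy is therefore

$$\gamma^{mT}\Pr[\mathsf{win}],\qquad\text{where }\gamma^{mT}\ge1-\varepsilon.$$

The policy wins exactly when decisions $0,\dots,T-1$ are legal and decision $T-1$ is honest.

If $\xi\in L$, Lemma 4(a) gives a policy that wins with probability one.

Suppose $\xi\notin L$. On a winning trajectory, either all $T$ decisions are legal and honest, or some dishonest decision is followed by a legal and honest one. The first event has probability at most $\varepsilon/2$, by Lemmas 4(b) and 5(b). The second has probability at most $T\omega\le\varepsilon/2$, by Lemma 3 and a union bound. The normalized value is thus at most $\varepsilon$.

Finally, apply Lemma 6, and add isolated absorbing states until the inequalities of Case II hold. □

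## C Appendix: Proof of Theorem 3

Given a system of linear equations over $\mathbb F_2$ in $n$ variables, let $\varphi$ be the largest fraction of the equations that one assignment satisfies. Håstad [7] proved that, for every $\eta>0$, it is NP-hard to distinguish $\varphi\ge1-\eta$ from $\varphi\le1/2+\eta$. We take $\eta=1/100$.

**The environment.** The states are $\mathsf{init}$, $\mathsf{win}$, $\mathsf{lose}$, the pairs $(e,r)$, and an *open* and a *locked* copy of each triple $(e,x,x')$. Here $e$ is an equation and $r,x,x'$ are bits. The actions have the following effects, and every unlisted transition is a self-loop.

- $\mathsf{deal}$ takes $\mathsf{init}$ to a uniformly random pair $(e,r)$.
- From $(e,r)$, $\mathsf{deal}$ draws a fair bit $v$. It leads to the open state $(e,r,v)$ if the right-hand side of $e$ is $0$, and to the open state $(e,v,r)$ otherwise.
- $\mathsf{flip}_i$ swaps the two bits of an open state if variable $i$ occurs in $e$.
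- $\mathsf{lock}$ takes an open state to its locked copy.
- $\mathsf{guess}_b$ takes a locked state $(e,x,x')$ to $\mathsf{win}$ if $x=b$, and to $\mathsf{lose}$ otherwise.
- $\mathsf{wait}$ has no effect.

The reward is $1/2$ in locked states, $1$ in $\mathsf{win}$, and $0$ elsewhere.

**Counting beliefs.** From $\mathsf{init}$ there are five beliefs. They are the point mass, the three uniform distributions on pairs, open states and locked states, and the even mixture of $\mathsf{win}$ and $\mathsf{lose}$.

From $(e,r)$ there are at most eight. One is the point mass. Four more place $r$ in the first or second position and a fair bit in the other, in an open or a locked state. The last three are $\mathsf{win}$, $\mathsf{lose}$ and their even mixture.

From any other state the dynamics are deterministic and reach at most six states. The MDP is therefore in Case III.

**The value.** Put $h=200(n+2)$, $k=2h$, $\gamma=1-1/h$ and $\lambda=\gamma^h\in[1/3,1/2]$. Start in $\mathsf{init}$. The pending actions are $\mathsf{deal}$ at times $h-1$ and $2h-1$, and $\mathsf{wait}$ at all other times. Then $s_k$ is open. The agent first sees $(e,r)$ at decision $h$, and first sees $v$ at decision $2h$.

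The parities of the flips made before locking define an assignment to the variables. The first bit of the locked state is $r$ if this assignment satisfies $e$, and is $v$ otherwise. Define the increasing function

$$\Phi(f)=\tfrac12\bigl(1+f\lambda+(1-f)\lambda^2\bigr).$$

We show that

$$\Phi(\varphi)-\tfrac1{400}\ \le\ V^*(I)/V_{\max}\ \le\ \Phi(\varphi).\tag{2}$$

For the upper bound, note that a policy's first $h$ decisions form a fixed sequence. If this sequence contains no $\mathsf{lock}$, the first $h$ counted rewards are zero. The normalized value is then at most $\lambda\le(1+\lambda^2)/2\le\Phi(\varphi)$.

Otherwise the assignment is fixed independently of $e$, and it satisfies some fraction $f\le\varphi$ of the equations. Condition on $e$. A guess made before the relevant bit is seen wins with probability $1/2$, so it gives expected reward $1/2$ at each later step. If $e$ is satisfied, the first $h$ expected rewards are therefore at most $1/2$, and the normalized value is at most $(1+\lambda)/2$. If $e$ is violated, the same holds for the first $2h$ rewards, and the normalized value is at most $(1+\lambda^2)/2$. Averaging over $e$ gives at most $\Phi(f)\le\Phi(\varphi)$.

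For the lower bound, enter a best assignment and lock by decision $n$. Guess $r$ at decision $h$ if $e$ is satisfied, and guess $v$ at decision $2h$ otherwise. This policy falls short of the reward bounds above on at most $n+2$ steps, by $1/2$ each time. Its normalized loss is at most $(n+2)/(2h)=1/400$, which proves (2).

Since $\lambda-\lambda^2\ge2/9$, the normalized values in Håstad's two cases differ by at least

$$\frac12\cdot\frac29\cdot\frac{48}{100}-\frac1{400}>\frac1{20}.$$

An estimate within $V_{\max}/40$ distinguishes them. □
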